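# The Seed Length of Entrywise Matrix Sampling and Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Achlioptas and McSherry showed that an $n\times n$ matrix with entries in $[-1,1]$ can be sampled at rate $1/s$, and rounded to one bit per entry, while adding only $O(\sqrt{sn})$ to the L2 error of a low rank approximation. They suggested regenerating the sample from a stored seed. We determine how long this seed must be. Consider a scheme that treats each entry separately, has $T\le cn$ possible seeds, and keeps a $1/s$ fraction of the entries, either as single bits or, if $s\ge C\log n$, exactly. We prove that its worst-case added error is $\Omega(n\min\{1,\sqrt{s/T}\})$, for every target rank and every decoder. For $s\le n/\log n$, a non-explicit family of seeds attains this bound. In these ranges, $\log_2 n\pm O(1)$ random bits are thus necessary and sufficient for error $O(\sqrt{sn})$ with probability $9/10$. We also construct an explicit generator with seed length $O(\log n\log\log n)$, improving on the $O(\log^2 n)$ given by bounded independence. For large $n$ and $s\le n/\log^{57}n$, it preserves the original guarantee, including its constant.

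## 1 Introduction

A large matrix can lose most of its entries, and nearly all of its precision, without losing its leading singular vectors. The reason is that errors made at random do not line up. Each one may be larger than the entry it replaces, but together they favor no direction.

How random do the errors have to be? In an implementation they come from a generator, and so are all determined by one short seed. This is useful, since anyone who holds the seed can tell which entries were kept. It is also a risk. With few seeds there are few patterns of error, and a single unfortunate matrix might be aligned with many of them. We will see that a matrix has room to defeat about as many seeds as it has rows.

### 1.1 Entrywise Schemes

We write $|\cdot|$ for the L2 norm, $|\cdot|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. A best rank $k$ approximation to $A$ is denoted by $A_k$. Inputs lie in $[-1,1]^{n\times n}$, logarithms are binary, and $n$ is always sufficiently large.

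Achlioptas and McSherry [1] form a matrix $\widehat A$ by sampling each entry with probability $1/s$ and rescaling, by rounding each entry to $\pm1$ without bias, or by doing both. They combine the inequality

$$|A-\widehat A_k|\le |A-A_k|+2|A-\widehat A| \tag{1}$$

with the Füredi–Komlós bound [14] on the norm of a random matrix. The added error is at most $7\psi_A\sqrt s$. When the largest entry has magnitude 1, their yardstick $\psi_A$ is the least norm of a sign matrix, so $\sqrt n\le\psi_A=O(\sqrt n)$. In Section 5.1 of [1] they propose storing a generator's seed in place of the sampled positions. Their analysis, however, assumes full independence.

We study all procedures of this general form. An *entrywise scheme* with $T$ seeds consists of functions $f^t_{ij}:[-1,1]\to\mathbb R$ for $1\le t\le T$, together with a decoder. The seed $t$ is uniform, and the stored matrix is

$$\widehat A^{\,t}(i,j)=f^t_{ij}(A(i,j)) .$$

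The decoder is an arbitrary map from $(t,\widehat A^{\,t})$ to a matrix $D$. We limit neither its running time nor the rank of $D$.

A scheme has *density* $1/s$ if, for every $A$, the expected number of non-zero entries of $\widehat A^{\,t}$ is at most $n^2/s$. It is *two-valued* if each $f^t_{ij}$ takes at most two values. Rounding, with or without prior sampling, is two-valued. Whether an entry is kept may depend on its value.

### 1.2 Our Results

Our first result shows that a shortage of seeds destroys information that no decoder can recover.

**Theorem 1** *There are constants $c,C>0$ with the following property. Let $1\le k\le n$, $s\ge1$ and $T\le cn$. Consider an entrywise scheme with $T$ seeds and density $1/s$. Suppose that it is two-valued, or that $s\ge C\log n$. Then there is a matrix $A\in\{-1,0,1\}^{n\times n}$ such that, for more than a third of the seeds,*

$$|A-D|\ \ge\ |A-A_k|+c\,n\min\{1,\sqrt{s/T}\} .$$

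Our second result shows that this tradeoff is attained by the procedures of [1], if their random choices come from a suitable list.

**Theorem 2** *Let $1\le s\le n/\log n$ and $T\le n$. There are 0/1 matrices $\Omega_1,\dots,\Omega_T$, each with at most $2n^2/s$ ones, and threshold matrices $\Xi_1,\dots,\Xi_T$ with the following property. Put $\widehat A^{\,t}=s\,\Omega_t\circ\mathrm{sign}(A-\Xi_t)$. For every $A$, at least $9/10$ of the seeds satisfy, for all $k$,*

$$|A-(\widehat A^{\,t})_k|\ \le\ |A-A_k|+O\big(n\sqrt{s/T}\big) .$$

*The same holds for $\widehat A^{\,t}=s\,\Omega_t\circ A$.*

When $T<s$, the output $D=0$ already matches Theorem 1. Otherwise, in the common range of the two theorems, each pair of random bits withheld doubles the optimal error, up to an overall constant. In particular, error $O(\sqrt{sn})$ requires $T=\Omega(n)$, and $T=n$ suffices.

The list in Theorem 2 is not explicit, and storing it would defeat the purpose. Our third result is an explicit substitute for the independence in the Füredi–Komlós bound.

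**Theorem 3** *Fix $0<\varepsilon\le1$. There is a generator that maps $O(\log n\log\log n)$ random bits to words $x_{ij}\in\Sigma$, $1\le i,j\le n$, where $n^{20}\le|\Sigma|<n^{40}$. Each word is computable in polylogarithmic time, and the following holds. Let $g_{ij}:\Sigma\to[-K,K]$ be any functions with mean zero under the uniform distribution. Suppose that their variances sum to at most $v$ in every row and every column. Then, with probability at least $1-n^{-2}$, the matrix $E(i,j)=g_{ij}(x_{ij})$ satisfies*

$$|E|\le(2+\varepsilon)\max\{\sqrt v,\ K\log^{28}n\} .$$

The constant 2 is the one exhibited by truly independent signs. The generator does not depend on the functions $g_{ij}$, so it can be fixed before the data are seen.

**Corollary 4** *Let $1\le s\le n/\log^{57}n$. If sampling, rounding, or both are driven by this generator, then for every $A$, with probability at least $1-n^{-2}$, we have $|A-\widehat A_k|\le|A-A_k|+5\sqrt{sn}$ for all $k$.*

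### 1.3 Related Work

The closest lower bounds concern the estimation of an average. Radhakrishnan and Ta-Shma [18] bound the entropy loss of extractors. In the language of sampling, their bound says that if the *sample mean* over a $1/s$ fraction of a domain is to have error $\delta$, then $\Omega(s/\delta^2)$ seeds are needed. Theorem 1 has the same form, with error $\delta n$. For arbitrary estimators, the randomness bound of Canetti, Even and Goldreich [8] gives $\Omega(s)$ seeds, without the factor $\delta^{-2}$. Theorem 1 obtains this factor for arbitrary decoders. It also covers rounding, where every entry is read, and it holds even for rank one. Bhattacharjee et al. [5] study the case of a single seed, and show that a fixed sampling pattern does work for bounded positive semidefinite matrices.

For independent entries, Theorem 3 holds with a much better dependence on $K$; see Bandeira and van Handel [4]. The usual way to save randomness is to note that the trace method needs only $O(\log n)$-wise independence, which costs $O(\log^2n)$ bits. Alon and Nussboim [2] and Doron et al. [12] examine the power and the limits of this approach. Mohanty, O'Donnell and Paredes [17] use shorter seeds to sign suitable graphs of small degree. Wang, Lau and Zhou [21] find outcomes satisfying sharp norm bounds deterministically, by algorithms that inspect the matrix. Xun and Zuckerman [22], and Cheng and Wu [10], construct matrix samplers with short seeds. These estimate an average of matrices, with error measured against the largest norm of a summand, and do not give the variance bound needed here.

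Our generator borrows several ideas. Gradually increasing the independence is due to Celis et al. [9]. Gopalan, Kane and Meka [15] reduce both the alphabet and the number of variables for scalar tests, and [22] repeatedly subsamples an alphabet for matrix-valued tests. Our contribution here is to carry the row and column variances through such a recursion with negligible loss.

**Paper Outline.** Section 2 proves Theorem 1 and Section 3 proves Theorem 2. Section 4 constructs and analyzes the generator. Section 5 derives Corollary 4, and Section 6 lists some open questions. One moment estimate is deferred to the appendix.

## 2 Linear Structure and Decoys

We plant one rank one matrix in $A$, along with a decoy for each seed. The decoys contribute little linear structure to $A$. Under any one seed, however, the planted matrix and the decoy for that seed are indistinguishable.

Let $\gamma>0$ be a small constant, let $C=\gamma^{-3}$, and let $c$ be small in terms of $\gamma$. Constants hidden by $O(\cdot)$ do not depend on $\gamma$. We may assume that $s\le n$, since replacing a larger $s$ by $n$ leaves the conclusion unchanged. Put

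$$\theta=\gamma\min\{1,\sqrt{s/T}\} .$$

Let $\Omega_t$ be the set of positions at which $f^t_{ij}$ is not constant on $\{-1,0,1\}$, and let $m_{ij}$ be the number of these sets containing $(i,j)$. Applying the density condition to the three constant matrices gives

$$\sum_t|\Omega_t|\le 3Tn^2/s,\qquad\text{and hence}\qquad\sum_{i,j}\theta^2m_{ij}\le3\gamma^2n^2 . \tag{2}$$

For $0\le t\le T$ let $Z_t=u_tv_t^T$, where all the $u_t,v_t$ are independent and uniform in $\{-1,1\}^n$.

**Lemma 5** *Let $A$ be a random matrix and let $\beta>0$. Suppose that*

*(i) for at least $9/10$ of the seeds $t$, the conditional law of $\widehat A^{\,t}$ given $Z_0,\dots,Z_T$ is unchanged when $Z_0$ and $Z_t$ are exchanged;*

*(ii) $\mathbf E|A-\beta Z_0|\le\beta n/1000$.*

*Then some outcome of $A$ has $|A-D|\ge|A-A_k|+\beta n/5$ for more than a third of the seeds.*

**Proof:** Fix a seed as in (i). Testing against $u_0$ and $v_0$ shows that

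$$|Z_0-Z_t|\ge n-|\langle u_0,u_t\rangle\langle v_0,v_t\rangle|/n .$$

The subtracted term has mean at most 1, so $|Z_0-Z_t|\ge0.9n$ with probability at least $1-10/n$. In that case $D$ is within $0.4\beta n$ of at most one of $\beta Z_0$ and $\beta Z_t$. By (i) these two events are equally likely. Hence $|D-\beta Z_0|>0.4\beta n$ with probability at least $1/2-5/n$.

By (ii), with probability at least $0.99$ we have $|A-A_k|\le|A-\beta Z_0|\le0.1\beta n$. So the claimed inequality holds for this seed with probability at least $0.48$. The expected fraction of seeds for which it holds therefore exceeds $1/3$. □

We now construct such an $A$, with $\beta\ge\theta/4$, in each case of Theorem 1. We use the standard fact that a matrix $X$ with at most $n$ rows and columns, whose entries are independent, centered and bounded by 2, has $\mathbf E|X|^2=O(n)$ [20, Section 4.4].

### 2.1 Two-Valued Schemes

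If $(i,j)\in\Omega_t$, then $f^t_{ij}$ separates one of the values $-1,0,1$ from the other two. Call that value $e^t_{ij}$. Outside $\Omega_t$, put $e^t_{ij}=0$. Let

$$S_{ij}=\theta\sum_{t\ge1}e^t_{ij}Z_t(i,j) .$$

Given the $Z_t$, draw the entries of $A$ independently, with

$$\Pr[A(i,j)=\pm1]=\tfrac13+\tfrac16\sin\big(S_{ij}\pm\theta Z_0(i,j)\big),$$

$$\Pr[A(i,j)=0]=\tfrac13-\tfrac13\sin S_{ij}\,\cos\theta .$$

These numbers are non-negative and sum to 1.

The law of $\widehat A^{\,t}(i,j)$ is determined by the probability that $A(i,j)=e^t_{ij}$. If $e^t_{ij}=\pm1$, this probability involves $Z_0$ and $Z_t$ only through their sum. If $e^t_{ij}=0$, it involves neither. So (i) holds for every seed.

Let $\beta=(\sin\theta)/3$. The conditional mean of $A$ is the matrix $M(i,j)=\beta Z_0(i,j)\cos S_{ij}$. We have $\mathbf E(1-\cos S_{ij})^2\le\mathbf ES_{ij}^2\le\theta^2m_{ij}$, so (2) gives $\mathbf E|M-\beta Z_0|_F^2\le3\gamma^2\beta^2n^2$. Consequently,

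$$\mathbf E|A-\beta Z_0|\le\sqrt3\,\gamma\beta n+O(\sqrt n) .$$

Since $\beta n\ge(\gamma/4)\sqrt{n/c}$, condition (ii) holds when $\gamma$ and then $c$ are small enough.

### 2.2 Sparse Schemes

Now suppose that $s\ge\gamma^{-3}\log n$. Kept entries may be revealed exactly, so the decoys must really be present in $A$. We place each one only where its seed looks.

Let $\mathcal T$ be the set of seeds with $|\Omega_t|\le30n^2/s$. Call a position *crowded* if $\theta^2m_{ij}>\gamma$. By (2), $|\mathcal T|\ge0.9T$ and at most $3\gamma n^2$ positions are crowded. Let $P_t$ be the 0/1 matrix of the uncrowded positions in $\Omega_t$, and put

$$X=\theta Z_0+\theta\sum_{t\in\mathcal T}P_t\circ Z_t .$$

Define $M(i,j)=\sin X(i,j)$ at uncrowded positions and $M(i,j)=0$ elsewhere. Given the $Z_t$, let $A$ have independent $\pm1$ entries with mean $M$. For $t\in\mathcal T$, the entries of $M$ on $\Omega_t$ are symmetric in $Z_0$ and $Z_t$. This gives (i).

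For (ii), put $\beta=\sin\theta$, and let $\mathbf E'$ average over $u_1,\dots,u_T$ only. At an uncrowded position, $\mathbf E'M(i,j)=\beta Z_0(i,j)\cos^m\theta$ for some $m\le m_{ij}$, and $\cos^m\theta\ge1-\gamma$. Therefore

$$|\mathbf E'M-\beta Z_0|_F^2\le4\gamma\beta^2n^2 . \tag{3}$$

To bound the fluctuations we use the matrix Chernoff inequality [19, Theorem 5.1.1]. For independent positive semidefinite $n\times n$ matrices $Y_i$ of norm at most $R$, it gives

$$\mathbf E\Big|\sum Y_i\Big|\le2\Big|\sum\mathbf EY_i\Big|+R\ln n . \tag{4}$$

Under $\mathbf E'$, the rows $M_i$ of $M$ are independent. Let $V_i$ be the matrix whose $(t,j)$ entry is $P_t(i,j)v_t(j)$, for $t\in\mathcal T$. Fix a unit vector $y$. By Taylor's theorem, flipping $u_t(i)$ changes $\langle M_i,y\rangle$ by

$$\pm2\theta\,\big(V_i(y\circ\cos X_i)\big)_t$$

plus a remainder of magnitude at most $2\theta^2\sum_jP_t(i,j)|y_j|$. By Cauchy–Schwarz, the squared remainders sum over $t$ to at most

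$$4\theta^4n\sum_jy_j^2\sum_tP_t(i,j)\le4\gamma\theta^2n .$$

Also, $\mathbf E'(1-\cos X(i,j))^2\le\mathbf E'X(i,j)^2\le2\gamma$. The Efron–Stein inequality now gives

$$\mathrm{Var}'\langle M_i,y\rangle\le O(\theta^2)\big(|V_iy|^2+\gamma|V_i|^2+\gamma n\big) . \tag{5}$$

Here $\mathbf E|V_i|^2=O(n)$. Moreover,

$$\sum_iV_i^TV_i=\sum_{t\in\mathcal T}\mathrm{diag}(v_t)\,P_t^TP_t\,\mathrm{diag}(v_t) .$$

The summands on the right are independent and have norm at most $30n^2/s$. The expected sum is diagonal, with entries at most $n\gamma/\theta^2\le n^2/(\gamma s)$. By (4) and our assumption on $s$, the sum has expected norm $O(\gamma n^2)$.

It follows from (5) that the sum of the covariance matrices of the rows has expected norm $O(\gamma\theta^2n^2)$. Apply (4) again, under $\mathbf E'$, to the outer products of the centered rows. These have norm at most $4n$, so

$$\mathbf E|M-\mathbf E'M|^2=O(\gamma\theta^2n^2+n\log n) .$$

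Finally, $\gamma\theta^2n^2\ge\gamma^3sn\ge n\log n$, and $\mathbf E|A-M|=O(\sqrt n)$. Together with (3), this gives $\mathbf E|A-\beta Z_0|=O(\sqrt\gamma\,\beta n)$. Condition (ii) follows, and Theorem 1 is proved. □

## 3 A Matching Family of Seeds

We choose the $T$ seeds at random. A union bound over discretized inputs would lose a logarithm, so we keep the supremum over $A$ inside the concentration argument. We need two known results.

The first is the heavy-pairs bound of Kahn and Szemerédi; see [13] and [11, Section 6]. Let $\Omega$ have independent 0/1 entries of mean $1/s\ge(\log n)/n$. There is a constant $C_0$ such that, with probability at least $1-n^{-2}$, all unit vectors $x,y$ satisfy

$$\sum_{(i,j):\,|x_iy_j|>C_0/\sqrt{sn}}\Omega(i,j)\,|x_iy_j|\le C_0\sqrt{n/s} . \tag{6}$$

We call the pairs in this sum *heavy*, and the others *light*.

The second is Talagrand's inequality, in the form given by Klein and Rio [16]. Let $W$ be the supremum of countably many sums of centered functions of the same independent variables, with one summand for each variable. Suppose that each summand is bounded by $B$ and each sum has variance at most $V$. Then $W\le O(\mathbf EW+\sqrt{Vz}+Bz)$ with probability at least $1-e^{-z}$.

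**Proof of Theorem 2:** Draw each $\Omega_t$ as above and each $\Xi_t(i,j)$ uniformly from $[-1,1]$, all independently. With probability $1-o(1)$, every $\Omega_t$ satisfies (6) and has at most $2n^2/s$ ones. We also have $\sum_{\text{heavy}}|x_iy_j|\le\sqrt{sn}/C_0$. So heavy pairs contribute $O(\sqrt{sn})$ to $x^T(\widehat A^{\,t}-A)y$, whatever $A$ is.

Take a $1/4$-net of the unit sphere with at most $9^n$ points. The norm of a matrix is at most twice the maximum of its bilinear form on this net. Fix net points $x_t,y_t$ for every $t$. Put $w_{tij}=x_t(i)y_t(j)$ for light pairs and $w_{tij}=0$ for heavy pairs, and let

$$W=\sup_A\sum_{t,i,j}w_{tij}\big(\widehat A^{\,t}(i,j)-A(i,j)\big) .$$

With the convention $\mathrm{sign}(0)=1$, rational $A$ suffice in the supremum. We may take $B=O(\sqrt{s/n})$ and $V=sT$.

The supremum separates over positions. At one position, symmetrization bounds its expectation by

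$$2\,\mathbf E\sup_a\Big|\sum_t\epsilon_t\,w_{tij}\,s\,\Omega_t(i,j)\,\mathrm{sign}(a-\Xi_t(i,j))\Big| ,$$

where the $\epsilon_t$ are independent signs. Order the seeds by threshold. The sum is then twice a partial sum of the terms $\epsilon_tw_{tij}s\Omega_t(i,j)$, minus their total. By Doob's inequality, the displayed quantity is at most $12(s\sum_tw_{tij}^2)^{1/2}$. The same bound holds without rounding, since only the total then appears. By Cauchy–Schwarz, $\mathbf EW\le12n\sqrt{sT}$.

Take $z=5nT$ and apply a union bound over the at most $81^{nT}$ choices of net points. With probability $1-o(1)$, every $A$ satisfies

$$\frac1T\sum_t|\widehat A^{\,t}-A|=O\big(n\sqrt{s/T}+\sqrt{sn}\big)=O\big(n\sqrt{s/T}\big) .$$

Markov's inequality and (1) complete the proof. □

## 4 An Explicit Generator

We repeatedly merge rows and columns into larger cells, letting one symbol control each block of the resulting grid. While there are many cells, a few moments suffice to keep the blocks small. Once there are few cells, many moments are affordable, because the symbols are short.

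### 4.1 The Norms of Block Matrices

We need a Füredi–Komlós bound in which the entries are themselves matrices. It is proved in the appendix.

**Lemma 6** *Let $M$ have at most $n$ rows and be divided into blocks $M_{ab}(\xi_{ab})$, where the $\xi_{ab}$ are $2p$-wise independent and uniform on a finite set. Suppose that every block has mean zero and norm at most $\kappa$, and that*

$$\max_a\Big|\sum_b\mathbf EM_{ab}M_{ab}^T\Big|\le v,\qquad\max_b\Big|\sum_a\mathbf EM_{ab}^TM_{ab}\Big|\le v .$$

*If $v\ge2(2p)^{12}\kappa^2$, then $\mathbf E\,\mathrm{tr}(MM^T)^p\le2n(4v)^p$.*

### 4.2 The Construction

Let $w$ be the power of two in $[\log n,2\log n)$, and let $L_\ell=2^{w/2^\ell}$. Thus $L_{\ell-1}=L_\ell^2$ and $L_1<n\le L_0$. Let $d$ be the last index with $L_d\ge\log^{224}n$. Note that $2^d<2\log n$. Let $\Sigma_\ell$ be an alphabet of size $L_\ell^{20}$, with $\Sigma=\Sigma_0$, and let

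$$p_\ell=\lceil500\log n/\log L_\ell\rceil .$$

The seed describes the following mutually independent hash functions, all with uniform values. For $1\le\ell\le d$ there are $43p_\ell$-wise independent functions

$$\phi_\ell:[L_{\ell-1}]\to[L_\ell],\qquad h_\ell:[L_{\ell-1}]^2\times\Sigma_\ell\to\Sigma_{\ell-1} .$$

There is also a $2p_*$-wise independent function $h:[L_d]^2\to\Sigma_d$, where $p_*=\lceil20\varepsilon^{-1}\log n\rceil$.

Write $i_0=i$ and $i_\ell=\phi_\ell(i_{\ell-1})$, and likewise for $j$. The word $x_{ij}$ is the last term $x^0$ of the sequence

$$x^d=h(i_d,j_d),\qquad x^{\ell-1}=h_\ell(i_{\ell-1},j_{\ell-1},x^\ell) .$$

We implement the hash functions by random polynomials over binary fields. Level $\ell$ then costs $O(p_\ell\log L_\ell)=O(\log n)$ bits, and $h$ costs $O(\log n\log\log n)$ bits. This gives the stated seed length and evaluation time.

### 4.3 L2 Bounds

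Put $\tau_\ell=L_\ell^{-1/16}$, so that $\log^{-28}n<\tau_d\le\log^{-14}n$. After rescaling, we may assume that all row and column variance sums are at most 1 and that $|g_{ij}|\le\tau_d$. We must show that $|E|\le2+\varepsilon$.

Define $g^0_{ij}=g_{ij}$ and $g^\ell_{ij}(x)=g^{\ell-1}_{ij}(h_\ell(i_{\ell-1},j_{\ell-1},x))$ for $x\in\Sigma_\ell$. A *cell* at level $\ell$ is a non-empty set $\{i:i_\ell=a\}$, which we identify with $a$.

Large entries need separate treatment. Let $[y]_r$ equal $y$ if $|y|\le\tau_r$, and 0 otherwise. For cells $a,b$ at level $\ell$, let $M^{\ell,r}_{ab}(x)$ be the block with entries

$$[g^\ell_{ij}(x)]_r-\mathbf E_{x'}[g^\ell_{ij}(x')]_r,\qquad i\in a,\ j\in b .$$

Let $\Delta^r_{ab}$ be the diagonal matrix with entries $\sum_{j\in b}\mathrm{Var}\,[g_{ij}]_r$, for $i\in a$. For a given row $i$ and index $r$, let $N_b(x)$ count the $j\in b$ with $|g^\ell_{ij}(x)|>\tau_r$. Finally, put $\Lambda=\log^7n$, so that $\Lambda\ge42^d(1+\log n)$.

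Call level $\ell$ *good* if the following hold for all cells, rows and symbols, and all $\ell\le r\le d$. We also require the same statements with rows and columns exchanged.

$$\big|\mathbf E_xM^{\ell,r}_{ab}(x)M^{\ell,r}_{ab}(x)^T-\Delta^r_{ab}\big|\le L_\ell^{-3}, \tag{7}$$

$$\sum_b\Pr_x[N_b(x)>0]\le\tau_r^{-2}+L_\ell^{-1}, \tag{8}$$

$$\sum_b\big(\max_xN_b(x)-42^\ell\big)_+\le42^\ell\log n, \tag{9}$$

$$|M^{\ell,\ell}_{ab}(x)|\le4\Lambda\tau_\ell . \tag{10}$$

Level 0 is good: its cells are singletons, and (8) is Chebyshev's inequality.

If (9) and its transpose hold for $r$, then each row and column of a block has at most $\Lambda$ entries larger than $\tau_r$ in magnitude. Therefore, for $r'\ge r$,

$$|M^{\ell,r'}_{ab}(x)-M^{\ell,r}_{ab}(x)|\le2\Lambda\tau_{r'} . \tag{11}$$

In particular, at a good level all blocks with $r\ge\ell$ have norm at most $6\Lambda\tau_d\le1$.

Let $\mu^\ell$ be the matrix with entries $\mathbf E_xg^\ell_{ij}(x)$. Thus $\mu^0=0$.

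**Lemma 7** *Fix the hash functions of levels $1,\dots,\ell-1$, and suppose that level $\ell-1$ is good. With probability $1-O(n^{-8})$, level $\ell$ is good and $|\mu^\ell-\mu^{\ell-1}|\le L_\ell^{-6}$.*

**Proof:** Write $L=L_\ell$ and $p=p_\ell$, so that $L^p\ge n^{500}$ and $2p\le\log n$. Old cells are denoted by $a,b$, and new cells by $a',b'$. There are at most $L^2$ old cells. We will exclude $O(n^{22})$ events, each of probability at most $2nL^{-p/16}\le2n^{-30}$. We argue for rows; columns are treated identically.

*Averages.* Suppose that $Q_x$, $x\in\Sigma_\ell$, are $2p$-wise independent matrices with at most $n$ rows and norm at most 1. Let $S=\sum_x(Q_x-\mathbf EQ_x)$. In the expansion of $\mathbf E\,\mathrm{tr}(SS^T)^p$, a term vanishes if some index occurs just once. At most $|\Sigma_\ell|^pp^{2p}$ terms remain, each at most $n4^p$. Hence

$$\Pr\big[\,|S|/|\Sigma_\ell|>L^{-8}\big]\le n(2p/L^2)^{2p}\le nL^{-p} .$$

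For each $r\ge\ell-1$, put $B_{ab}(x)=M^{\ell-1,r}_{ab}(h_\ell(a,b,x))$. Apply this estimate to the matrices $B_{ab}(x)$, to the products $B_{ab}(x)B_{\tilde ab}(x)^T$, and to the indicators of $N_b(h_\ell(i_{\ell-1},b,x))>0$. We may thus assume that all their averages over $x$ are within $L^{-8}$ of their expectations.

*Means and variances.* Let $Y(x)$ be the block on $a'\times b'$ assembled from the $B_{ab}(x)$. Then $M^{\ell,r}_{a'b'}(x)=Y(x)-\mathbf E_xY$. A grid of at most $L^2\times L^2$ blocks of norm at most $\delta$ has norm at most $L^2\delta$. Hence $|\mathbf E_xY|\le L^{-6}$. Using the whole grid with $r=d$ gives $|\mu^\ell-\mu^{\ell-1}|\le L^{-6}$.

The products with $a\ne\tilde a$ have expectation zero. So $\mathbf E_xYY^T$ is within $L^2\cdot L^2\cdot L^{-8}$ of the block diagonal matrix with blocks

$$\sum_{b\subseteq b'}\mathbf E\,M^{\ell-1,r}_{ab}(M^{\ell-1,r}_{ab})^T .$$

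By (7) at the old level, this matrix is within $L^2\cdot L^{-6}$ of $\Delta^r_{a'b'}$. Centering $Y$ contributes at most $L^{-12}$. The total error is below $L^{-3}$, which proves (7).

*Large entries.* Fix a row $i$ and $r\ge\ell-1$. For old cells put $\pi_b=\Pr_x[N_b(x)>0]$. The new sum in (8) is at most

$$\sum_b(\pi_b+L^{-8})\le\tau_r^{-2}+L^{-2}+L^{-6},$$

which proves (8). Note also that $\sum_b\pi_b\le L^{1/4}+1\le L^{1/2}$.

Say that $b$ *hits* $(b',x)$ if $\phi_\ell(b)=b'$ and $N_b(h_\ell(i_{\ell-1},b,x))>0$. This has probability $\pi_b/L$. Let $J_{b'}$ be the maximum over $x$ of the number of old cells that hit $(b',x)$.

Suppose that $\sum_{b'}(J_{b'}-42)_+\ge p$. Then there are positive integers $z_1+\dots+z_m=p$, and $m$ pairs $(b',x)$ with distinct $b'$, that receive at least $42+z_1,\dots,42+z_m$ hits. A witness consists of $42m+p\le43p$ distinct old cells, and their hits are independent. There are fewer than $2^p$ compositions of $p$. For each one, the probability of a witness is at most

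$$(L^{21})^m(L^{-1/2})^{42m+p}=L^{-p/2} .$$

We exclude this event. Now

$$\max_xN_{b'}(x)\le42^{\ell-1}J_{b'}+\sum_{b\subseteq b'}\big(\max_xN_b(x)-42^{\ell-1}\big)_+ .$$

The new sum in (9) is therefore at most $42^{\ell-1}(p+\log n)$. This proves (9) at level $\ell$, including the case $r=\ell-1$.

*Block norms.* Take $r=\ell-1$. The old blocks have norm at most $\kappa=4\Lambda L^{-1/8}$. For a row $i$, put $\omega_b=\sum_{j\in b}\mathrm{Var}\,[g_{ij}]_r$. These weights sum to at most 1. By (7) and (10), each is at most $2\kappa^2$.

Suppose that a new cell receives weight more than $3p\kappa^2$. Sum $\omega_{b_1}\cdots\omega_{b_p}$ over ordered tuples of distinct old cells inside it. The result is at least $(p\kappa^2)^p\ge L^{-p/4}$, whereas its expectation over $\phi_\ell$ is at most $L^{-p}$. By Markov's inequality we may exclude this event too.

Fix such a $\phi_\ell$. For each $a',b',x$, the variance sums of $Y(x)$ have norm at most $3p\kappa^2+L^{-4}$. Lemma 6 therefore applies with $v=2(2p)^{12}\kappa^2$. Except with probability $2nL^{-p/16}$,

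$$|Y(x)|\le2\sqrt v\,L^{1/32}\le12\Lambda(\log^6n)L^{-3/32}\le\Lambda\tau_\ell ,$$

where we used $L^{1/32}\ge\log^7n$. There are at most $L^{22}$ choices of $a',b',x$. After centering, $|M^{\ell,\ell-1}_{a'b'}(x)|\le2\Lambda\tau_\ell$. Inequality (11), with $r=\ell-1$ and $r'=\ell$, now gives (10). □

**Proof of Theorem 3:** With probability $1-O(dn^{-8})$, all levels are good and $|\mu^d|\le2L_d^{-6}$. The matrix $E-\mu^d$ has blocks $M^{d,d}_{ab}(h(a,b))$. By (7), its variance sums have norm at most $v=1+L_d^{-2}$. By (10), its blocks have norm at most $4\log^{-7}n$. For large $n$, Lemma 6 applies with $p=p_*$ and gives

$$\Pr\big[\,|E-\mu^d|>2+\varepsilon/2\big]\le2n(1+\varepsilon/5)^{-2p_*}\le2n^{-7} .$$

The theorem follows. □

## 5 Implementation Details

To prove Corollary 4, use one half of each word $x_{ij}$ to decide whether the entry is kept, and the other half as its rounding threshold. Every probability is then realized to within $n^{-10}$. The resulting bias is a matrix of norm $O(n^{-8})$.

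After subtracting the bias, Theorem 3 applies with $v=(1+o(1))sn$ and $K=2s$. Our assumption on $s$ gives $K\log^{28}n\le\sqrt{sn}$. Taking $\varepsilon=1/4$ and using (1) proves the corollary.

The kept positions depend only on the seed. The seed and one bit per kept entry therefore describe $\widehat A$ completely, as intended in [1]. Rectangular matrices can be handled by padding with zeros. Theorem 3 also covers non-uniform sampling, with the corresponding values of $v$ and $K$.

We have not optimized the exponents of $\log n$. They are far too large for the generator to be recommended in practice as it stands.

## 6 Conclusions and Future Directions

In the common range of Theorems 1 and 2, the best added error available from $T$ seeds is of order $n\min\{1,\sqrt{s/T}\}$. No decoder improves on this, and the original guarantee is reached at about $\log n$ random bits.

Our explicit generator exceeds this seed length by a factor of $O(\log\log n)$, and we do not know how to remove that factor. Theorem 1 does not cover exact values when $s$ is below a constant multiple of $\log n$. Nor does it cover procedures that choose what to read on the basis of entries already seen. Such procedures might draw some randomness from the data itself, and it would be interesting to know whether this helps on every matrix.

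## 7 Appendix

We prove Lemma 6. Cumulant expansions for matrix moments are also used in [6], and our operator estimate is in the spirit of Buchholz [7].

We use the Füredi–Komlós count [3, Lemma 2.1.23]. Up to renaming vertices, the number of closed walks with $m$ steps and $r$ vertices that traverse each of their edges at least twice is at most

$$2^m\,m^{3(m-2r+2)} . \tag{12}$$

Such walks have $m\ge2r-2$. In the case of equality, (12) is the usual bound on a Catalan number.

**Proof:** Put $m=2p$. Every term of the trace involves at most $m$ symbols, so we may assume full independence. Regard row cells and column cells as distinct labels, and write $M_{ba}=M_{ab}^T$. The trace is the sum of

$$\mathrm{tr}\prod_{u=1}^mM_{c_{u-1}c_u}$$

over closed walks $c_0,\dots,c_m=c_0$ that start at a row cell and alternate between row and column cells.

Apply the moment–cumulant formula to each product of scalar entries. This gives a sum over partitions $\pi$ of the $m$ steps. By independence, a term vanishes unless the steps in each part of $\pi$ all use the same block. Write $c\sim\pi$ for this condition. Expanding each cumulant in moments gives

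$$\mathbf E\,\mathrm{tr}(MM^T)^p=\sum_\pi\ \sum_{\rho\text{ refining }\pi}\ \prod_{P\in\pi}(-1)^{n_P-1}(n_P-1)!\ \cdot S(\pi,\rho),$$

$$S(\pi,\rho)=\sum_{c\sim\pi}\mathbf E_\eta\,\mathrm{tr}\prod_{u=1}^mM_{c_{u-1}c_u}(\eta_{\rho(u)}) .$$

Here $n_P$ is the number of parts of $\rho$ inside $P$, and there is one independent uniform symbol $\eta$ for each part of $\rho$. Since the blocks are centered, we may discard every $\rho$ with a singleton part.

The conditions $c\sim\pi$ and $c_0=c_m$ only force certain labels to be equal. They divide the positions $0,\dots,m$ into some number $r$ of classes, and each class may be labelled freely by a cell on the appropriate side. We claim that

$$|S(\pi,\rho)|\le n\,v^{r-1}\kappa^{m-2r+2} . \tag{13}$$

Fix the label $a$ of the class containing position 0, which we call the root. A non-root class is *live* at time $u$ if it has a position at most $u$ and a position at least $u$. A part of $\rho$ is live if it has a step at most $u$ and a step greater than $u$.

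Let $H_u$ be the space of functions of the live labels and symbols whose values are vectors indexed by the cell $c_u$. The squared norm on $H_u$ sums over labels and averages over symbols. Define $R_u:H_u\to H_{u-1}$ to multiply by the $u$th block, sum over any newly live label, and average over any newly live symbol. The contribution of $a$ to $S(\pi,\rho)$ is $\mathrm{tr}(R_1\cdots R_m)$. There are three kinds of step.

1. *Position $u$ is the first of a non-root class.* No earlier step belongs to the same part of $\rho$, so a later one does. The class of position $u-1$ therefore occurs again, and nothing ceases to be live. Writing $z$ for the other live variables,
$$(R_uf)(z)=\sum_c\mathbf E_\eta\,M_{c_{u-1}c}(\eta)f(z,c,\eta) .$$
By Cauchy–Schwarz and the variance assumption, $|R_u|\le\sqrt v$.

2. *Position $u-1$ is the last of a non-root class.* By the reversed argument, nothing becomes live, and
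$$(R_uf)(z,c,\eta)=M_{cc_u}(\eta)f(z) .$$
Again $|R_u|\le\sqrt v$.

3. *Neither holds.* The live classes do not change. The operator multiplies by a block and possibly averages over a symbol, so $|R_u|\le\kappa$.

The first two cases exclude each other, and each occurs $r-1$ times. The dimensions of $H_0$ sum over $a$ to at most $n$. This proves (13).

It remains to sum the coefficients. The sequence of classes determined by $\pi$ is a walk of the kind counted in (12). Fix such a walk. Each part of $\pi$ consists of steps along a single edge. For an edge traversed $j$ times, the absolute coefficients of the possible restrictions of $(\pi,\rho)$ sum to at most the number of ordered partitions of a $j$-element set. This is at most $j^j$, and $j^j\le m^{3(j-2)}$ for $j\ge3$. For $j=2$ the sum is 1, since singletons are excluded.

The walk has at least $r-1$ edges, so its total coefficient is at most $m^{3(m-2r+2)}$. Combining this with (12) and (13) gives

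$$\mathbf E\,\mathrm{tr}(MM^T)^p\le n4^p\sum_{r=1}^{p+1}v^{r-1}(m^{12}\kappa^2)^{p-r+1}\le2n(4v)^p .$$

□
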